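# Actively Learning Hemimetrics: A Dichotomy Between Near-Linear and Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the triangle inequality reduces the cost of learning all distances among $n$ items from threshold queries. We answer this for every family of hemimetrics that is closed under deleting items. There are only two possibilities. Either one fixed polynomial-time algorithm learns every member, at every precision, by running binary searches on $n\,\mathrm{polylog}(n)$ pairs, or at high precision every algorithm must query $\Omega(n^2)$ distinct pairs. A single forbidden configuration decides which case holds. The core of the proof is a structure theorem: if this configuration is absent, then all but $n\,\mathrm{polylog}(n)$ distances are forced by tight triangle inequalities. For a fixed precision, we show that a width parameter locates the transition from quadratic to near-linear cost, up to a constant factor in the precision.

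## 1. Introduction

The cost to a user of switching from one item to another is naturally modelled by a *hemimetric*, a non-negative and possibly asymmetric distance that obeys the triangle inequality. Singla, Tschiatschek and Krause (2016) introduced the problem of learning such costs from take-it-or-leave-it offers. Their algorithm LearnHM propagates upper and lower bounds along triangles, in order to avoid a separate binary search for every pair.

**Two known extremes.** When the items form $K$ clusters of diameter zero and the distances are quantized, LearnHM searches only $O(nK)$ pairs. When all distances are equal, it searches every pair. This leaves open which kinds of preferences allow a saving, and how large the saving can be.

**Hereditary families.** A structural assumption on preferences usually survives when items leave the catalogue. We therefore study all families of hemimetrics that are closed under deleting items. One might expect a whole range of exponents between $1$ and $2$, as happens for the number of edges in hereditary graph classes. We prove that no intermediate exponent occurs.

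### 1.1 Our Approach and Main Contributions

**A dichotomy.** A *free block* is a pair of item sets $A,B$ such that every detour from $A$ to $B$ through a third item of $A\cup B$ is strictly longer than the direct distance. If a family has arbitrarily large free blocks, high-precision learning requires $\Omega(n^2)$ pairs. Otherwise $n\,\mathrm{polylog}(n)$ pairs suffice at every precision (Theorem 4).

**A structure theorem.** Excluding large free blocks forces all but $n\,\mathrm{polylog}(n)$ distances to be determined through tight triangles (Theorem 1). We assume no symmetry, embedding or quantization.

**One algorithm for all families.** A randomized variant of LearnHM attains the upper bound without knowing the family. Thus, if any algorithm uses $o(n^2)$ pairs on a hereditary family at all precisions, this one uses a near-linear number.

**Fixed precision.** Every hereditary family has a critical scale $\eta^*$. Learning is quadratic for precision $\epsilon<\eta^*/2$ and near-linear for $\epsilon>9\eta^*$ (Theorem 5).

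## 2. Problem Statement

**Hemimetrics.** A hemimetric $D$ on a set of $n\ge2$ items satisfies $D(a,a)=0$, $D(a,b)\ge0$ and $D(a,b)\le D(a,x)+D(x,b)$. The unknown hemimetric $D^*$ takes values in $[0,r]$, where $r>0$ is known. Logarithms have base 2.

**Queries.** A query $(a,b,c)$ reveals, without noise, whether $D^*(a,b)\le c$. An ordered pair is *probed* if it occurs in some query. Counting probed pairs separates the dependence on $n$ from the cost of binary search.

**Learners.** Fix $\delta<1/2$. A *learner* is a possibly randomized algorithm that receives $\epsilon\in(0,r]$ and outputs a hemimetric $\hat D$ with $\|\hat D-D^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. As with LearnHM, this must hold for **every** $D^*$ with values in $[0,r]$. Structural assumptions may affect the cost of a learner, but not its correctness.

**Objective.** A family $\mathcal H$ of finite hemimetrics with values in $[0,r]$ is *hereditary* if it is closed under restriction to subsets of items. We seek the least worst-case expected cost of a learner on the $n$-item members of $\mathcal H$.

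## 3. Warmup: Pinned Pairs and Free Blocks

### 3.1 What Can Be Inferred: Pinned Pairs

A sequence $(v_0,\dots,v_k)$, with repetitions allowed, is *tight* if $D(v_0,v_k)=\sum_i D(v_{i-1},v_i)$. A *geodesic* is a tight sequence of distinct items.

An ordered pair $(a,b)$ of distinct items of a set $X$ is *pinned in $X$* if there are $p,q\in X\setminus\{a,b\}$, possibly equal, such that $(p,a,q,b)$ or $(a,p,b,q)$ is tight. In these two cases, respectively,

$$D(p,b)-D(p,a)=D(a,b)=D(a,q)+D(q,b),\tag{1}$$

$$D(a,q)-D(b,q)=D(a,b)=D(a,p)+D(p,b).\tag{2}$$

Other distances therefore give matching lower and upper bounds on $D(a,b)$.

### 3.2 The Obstruction: Free Blocks

A *free block of order $t$* consists of disjoint sets $A,B$ of size $t$ such that

$$D(a,b)<D(a,x)+D(x,b)\qquad\text{for all }a\in A,\ b\in B,\ x\in(A\cup B)\setminus\{a,b\}.$$

We call $D$ *$t$-tame* if it has no free block of order $t$. A family is *tame* if all its members are $t$-tame for some common $t\ge2$. The following families are tame.

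- At most $K$ clusters of diameter zero, with $t=K+1$. Two items of $A$ share a cluster.
- Partial orders of width at most $\omega$, where $D(a,b)=0$ if $a\preceq b$ and $D(a,b)=r$ otherwise, with $t=\omega+1$. Two items of $A$ are comparable.
- Locations along a strongly connected network of $k$ one-way roads, with $t=2k+1$. Three items of $A$ lie on one road.

### 3.3 The Order of the Items Matters

LearnHM can be quadratic on a tame family. Let $D^*(a,b)=|a-b|$ on $\{1,\dots,n\}$, with $r=2n$ and $\epsilon<1$. LearnHM compares each new item $a$ with $b=1,2,\dots,a-1$ in turn. When it reaches $b\ge2$, all answers are consistent with $a$ lying on a side branch attached at $b-1$. It must therefore probe $(a,b)$. We will avoid this by shuffling the items.

## 4. Tame Hemimetrics: Counting Unpinned Pairs

The main structural result is proved in Appendix A.

**Theorem 1.** *For every $t$ there is a constant $C$ such that every $t$-tame hemimetric on $n$ items has $O_t(n\log^C n)$ pairs that are not pinned in the full item set.*

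The proof has three steps.

1. Tameness yields a geodesic through a constant fraction of the items. Hence $O_t(\log n)$ geodesics cover all items.
2. Suppose many unpinned pairs join two geodesics. An entropy argument then selects items on both geodesics so that the selected items on each side are interleaved with unpinned partners of every selected item on the other side.
3. Tameness gives a long tight sequence among the selected items. This sequence pins one of the interleaved pairs, which is a contradiction.

Asymmetry complicates the last step. The tight sequence may run *against* the direction of a geodesic, and then it need not pass through the items in between. We show that such return routes have boundedly many types, and we preserve these types in the second step.

## 5. ShuffleHM and ChainHM: Proposing Queries

### 5.1 Arbitrary Precision: ShuffleHM

We use the polynomial-time routine LU-Proj of Singla et al. (2016, Theorems 1 and 2). Given bounds $L\le D^*\le U$, it tightens them while preserving these inequalities. On return, $U$ is a hemimetric and

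$$L(i,j)\ge\max\{L(i,k)-U(j,k),\ L(k,j)-U(k,i)\}\qquad\text{for all }i,j,k.\tag{3}$$

Our algorithm makes two changes to LearnHM. It shuffles the items, and it learns distances to early items more precisely so that inference errors remain small.

> **Algorithm 1: ShuffleHM**
>
> 1. Number the items $1,\dots,n$ uniformly at random. Put $\epsilon_\ell=4^{\ell-\lfloor\log n\rfloor}\epsilon$.
> 2. Set $L=0$. Set $U=r$ off the diagonal and $U=0$ on it.
> 3. For $a=2,\dots,n$, for $b=1,\dots,a-1$, and for $(i,j)\in\{(a,b),(b,a)\}$:
>    while $U(i,j)-L(i,j)>\epsilon_{\lfloor\log b\rfloor}$, query $(i,j)$ at the midpoint of its bounds, update the corresponding bound, and run LU-Proj.
> 4. Return $U$.

### 5.2 Fixed Precision: ChainHM

Put $\eta=\epsilon/9$, and write $x\to y$ if $D^*(x,y)\le\eta$. One query decides this relation. A *chain* is a sequence of distinct items with $D^*(x_i,x_j)\le2\eta$ whenever $i<j$. Along a chain, the distance to any fixed item is almost monotone.

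> **Algorithm 2: ChainHM**
>
> *Stage 1: partition the items into chains.* On a nonempty set $X$:
>
> 1. Pick a uniformly random pivot $p\in X$. Split $X$ into $X^-$ (only $x\to p$), $X^+$ (only $p\to x$), $X^0$ (both) and $X^\parallel$ (neither). Retry until $|X^-|,|X^+|\le\frac78|X|$.
> 2. Recursively partition $X^-$, $X^+$ and $X^\parallel$.
> 3. Concatenate the $i$th chain of $X^-$ with the $i$th chain of $X^+$, treating missing chains as empty. For $i=1$, insert $X^0$ between them. Keep the chains of $X^\parallel$ separate.
>
> *Stage 2: for each chain $(x_1,\dots,x_k)$ and each item $b$:*
>
> 4. To *measure* index $i$, find by binary search a value $g(i)$ with $0\le g(i)-D^*(x_i,b)\le\eta$. Measure $1$ and $k$, and process $[1,k]$.
> 5. To process $[i,j]$: if $j\le i+1$ or $g(j)-g(i)\le4\eta$, give all interior indices the estimate $g(j)+2\eta$. Otherwise measure the midpoint and process both halves. A measured index $i$ has estimate $g(i)$.
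>
> Cap the estimates at $r$, set the diagonal to zero, and return the shortest-path closure.

## 6. Performance Analysis

The proofs for this section are in Appendices B–D.

### 6.1 Sample Complexity on a Single Instance

Let $\nu(X)$ be the number of ordered pairs of distinct items of $X$ that are not pinned in $X$. Put $\rho(D)=\max_{X\ne\emptyset}\nu(X)/|X|$.

**Theorem 2.** *ShuffleHM always returns a hemimetric within $\epsilon$ of $D^*$. In expectation it probes at most $2\rho(D^*)\,n\log(2n)$ pairs. It makes at most $\lceil\log(rn^2/\epsilon)\rceil$ queries on each pair.*

The *$\eta$-width* of $D$ is the largest size of a set in which $D(a,b)>\eta$ for all ordered pairs of distinct items.

**Theorem 3.** *ChainHM always returns a hemimetric within $\epsilon$ of $D^*$. If the $(\epsilon/9)$-width of $D^*$ is at most $\omega$, its expected number of queries is*

$$O_\omega\!\left(n\,(\log n)^{\omega}\,\frac r\epsilon\log\frac{2r}\epsilon\right).$$

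### 6.2 Sample Complexity of Hereditary Families

We can now state the main result.

**Theorem 4 (Dichotomy).** *Let $\mathcal H$ be a hereditary family.*

*(a) If $\mathcal H$ is tame, there is a constant $C$ such that, for every $n$-item $D^*\in\mathcal H$ and every $\epsilon$, ShuffleHM probes $O(n\log^C n)$ pairs and makes $O(n\log^C n\cdot\log(nr/\epsilon))$ queries in expectation. The constants depend only on $\mathcal H$.*

*(b) If $\mathcal H$ is not tame, then for every $n$ there are an $n$-item $D^*\in\mathcal H$ and $\epsilon'>0$ such that, for all $\epsilon<\epsilon'$, every learner probes at least $(1-2\delta)\lfloor n^2/4\rfloor$ pairs of $D^*$ in expectation.*

If all distances are multiples of $\Delta$, taking $\epsilon=\Delta/2$ in (a) and rounding down recovers $D^*$ exactly.

The precision in (b) may depend on $n$. For a fixed precision, define

$$\eta^*(\mathcal H)=\inf\{\eta>0:\text{the members of }\mathcal H\text{ have bounded }\eta\text{-width}\}.$$

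**Theorem 5.** *Let $\mathcal H$ be a hereditary family and fix $\epsilon$.*

*(a) If $\epsilon>9\eta^*(\mathcal H)$, ChainHM makes $n\,\mathrm{polylog}(n)$ queries in expectation on every $n$-item member of $\mathcal H$.*

*(b) If $\epsilon<\eta^*(\mathcal H)/2$, then for every $n$ there is an $n$-item $D^*\in\mathcal H$ on which every learner probes at least $(1-2\delta)\,n(n-1)$ pairs in expectation.*

Every hereditary family therefore falls into exactly one row of the following table, where cost is the number of probed pairs.

| Family | Fixed small $\epsilon$ | Worst case over $\epsilon$ | Example |
|---|---|---|---|
| Tame | near-linear | near-linear | locations on $k$ roads |
| Not tame, $\eta^*=0$ | near-linear | quadratic | points in a Euclidean square |
| $\eta^*>0$ | quadratic | quadratic | all distances equal to $r/2$ |

## 7. Related Work

### 7.1 Learning Distances and Orders

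The closest work is that of Singla et al. (2016), from which we take the query model, LU-Proj and the item-by-item schedule. Near-linear bounds are also known for other particular families. Daskalakis et al. (2011) sort partial orders of width $\omega$ with $O(n(\omega+\log n))$ comparisons. Har-Peled and Mendel (2006) approximate doubling metrics at a cost polynomial in the inverse precision. Kerber and Nigmetov (2019) study bound propagation in that setting, and Kannan et al. (2018) reconstruct bounded-degree unweighted graphs. We know of no earlier classification of all hereditary families, even for symmetric metrics.

### 7.2 Randomized Inference

Theorem 2 uses the random-sampling method of Clarkson and Shor (1989). A similar exchangeability argument underlies the inference dimension of Kane et al. (2017). Stage 1 of ChainHM adapts the quicksort for imprecise comparisons of Acharya et al. (2016) to allow incomparable items.

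### 7.3 Extremal Combinatorics

Aboulker et al. (2014) obtain geodesics by applying Dilworth's theorem to the order seen from a base point, and Lemma 2 uses this idea. That lemma also parallels Vatter's (2016) theorem on linear-size monotone subsequences in permutation classes.

Lemma 4 is related to the theory of forbidden ordered forests, where decomposition into dyadic scales is a standard tool. Gishboliner and Li (2026) prove an $n^{1+o(1)}$ bound for every acyclic matrix pattern, while Pettie and Tardos (2025) show that $n\,\mathrm{polylog}(n)$ fails in general. We need a polylogarithmic factor and additional label constraints, so we give a direct proof.

## 8. Conclusions

On a hereditary family, the triangle inequality either saves at most a constant fraction of the pairs at high precision, or reduces their number to near-linear. Free blocks decide between the two cases, and ShuffleHM obtains the saving whenever it exists.

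Our exponent $C$ depends on the family through Ramsey numbers, and we do not know whether it can be made absolute. Some logarithmic factor is necessary, because total orders are tame and sorting them takes $\Omega(n\log n)$ comparisons. We also leave open the precisions between $\eta^*/2$ and $9\eta^*$.

## Appendix A. Proof of Theorem 1

We first prove four lemmas. The bound $r$ plays no role in this appendix. We use two immediate consequences of the triangle inequality:

- Every subsequence of a tight sequence is tight.
- Replacing consecutive entries $u,v$ of a tight sequence by a tight sequence from $u$ to $v$ preserves tightness.

### A.1 Long Geodesics

**Lemma 1.** *For all $t,m\ge2$ there is $R=R(t,m)$ with the following property. Let $a_1,\dots,a_R,b_1,\dots,b_R$ be distinct items of a $t$-tame hemimetric. Then there are a strictly increasing or strictly decreasing sequence $i_1,\dots,i_m$ and an index $j$ such that*

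$$(a_{i_1},\dots,a_{i_m},b_j)\quad\text{or}\quad(a_j,b_{i_1},\dots,b_{i_m})\quad\text{is tight.}$$

*Proof.* The product Ramsey theorem (Graham et al., 1990) states that, for all $s,c$ and sufficiently large $R$, every $c$-colouring of $\binom{[R]}2\times\binom{[R]}2$ is constant on $\binom I2\times\binom J2$ for some sets $I,J$ of size $s$. Apply it with $s=\max(t,m)$. Colour $(\{i<i'\},\{j<j'\})$ by recording which ordered triples of positions in $(a_i,a_{i'},b_j,b_{j'})$ are tight.

The sets $\{a_i:i\in I\}$ and $\{b_j:j\in J\}$ do not form a free block. Suppose first that some $(a_i,a_{i'},b_j)$ with $i\ne i'$ is tight. Then

$$D(a_k,b_j)=D(a_k,a_{k'})+D(a_{k'},b_j)$$

for all $k,k'\in I$ in the same relative order as $i,i'$. Summing over consecutive indices gives the first conclusion. Otherwise some $(a_i,b_j,b_{j'})$ with $j\ne j'$ is tight, and the same argument gives the second. ∎

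**Lemma 2.** *For every $t$ there is $c(t)>0$ such that every $t$-tame hemimetric on $n$ items has a geodesic with at least $c(t)n$ items. Consequently, the items can be partitioned into $O_t(\log n)$ geodesics.*

*Proof.* A single item is a geodesic, so we may assume that $n$ is large. By Lemma 1, every set of $2R(t,3)$ items contains a geodesic with four items. Double counting gives at least $c_1n^4$ such geodesics, where $c_1>0$ depends only on $t$. Hence there are $p,q$ such that $(p,a,q,b)$ is tight for at least $c_1n^2$ pairs $(a,b)$.

Write $u\preceq v$ if $(p,u,v)$ is tight. This is a preorder, and any distinct items $v_1\preceq\dots\preceq v_k$ form a geodesic. The sets $\{a:a\preceq q\}$ and $\{b:q\preceq b\}$ each have at least $c_1n$ elements. Choose disjoint subsets $A$ and $B$ of these two sets, each of size $\lfloor c_1n/2\rfloor$.

For $a\in A$ and $b\in B$ we have $a\preceq b$. If $(a,x,b)$ is tight, then so is $(p,a,x,b)$, and thus $a\preceq x\preceq b$. Antichains of size $t$ in both $A$ and $B$ would therefore form a free block.

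So one of the two sets has no antichain of size $t$. Break ties in $\preceq$ arbitrarily. By the theorem of Dilworth (1950), that set is a union of fewer than $t$ totally ordered subsets. The largest of these is the required geodesic. Removing geodesics repeatedly gives the partition. ∎

### A.2 Return Routes Have Boundedly Many Types

Distinct items $u,v$ are *twins* if $D(u,v)=D(v,u)=0$. A *frame of length $m$* in a linearly ordered set is a tuple $\mathbf F=(F_1,\dots,F_m)$ of nonempty subsets such that all of $F_i$ precedes all of $F_{i+1}$. A *transversal* of $\mathbf F$ is a tuple $W=(w_1,\dots,w_m)$ with $w_i\in F_i$. We regard a geodesic as linearly ordered by position.

**Lemma 3.** *For every $t$ there are $m\ge3$ and $C_0$ with the following property. Let $\mathbf F$ be a frame of length $m$ in a geodesic of a $t$-tame hemimetric without twins. Its transversals can be coloured with $C_0$ colours so that the following holds. If $W,W'$ have the same colour, and $W'$, read forwards or backwards, is a geodesic from $p$ to $q$, then $(p,w_k,q)$ is tight for some $1<k<m$.*

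*Proof.* If $W'$ is read forwards, $k=2$ always works. It remains to treat *reversible* transversals, meaning those whose reversal is tight. All other transversals receive one extra colour.

Let $G(u,v)=D(u,v)+D(v,u)$. This is a symmetric metric, and it is positive on distinct items. For $u<v<w$ on the geodesic,

$$
\begin{aligned}
G(u,w)-G(u,v)&=D(v,w)+D(w,u)-D(v,u),\\
G(u,w)-G(v,w)&=D(w,u)+D(u,v)-D(w,v),\\
G(u,v)+G(v,w)-G(u,w)&=D(w,v)+D(v,u)-D(w,u).
\end{aligned}\tag{4}
$$

In particular, $G$ does not decrease when its arguments move apart. Moreover, an increasing sequence is $G$-tight exactly when its reversal is $D$-tight.

Take $c=c(2t)\le1$ from Lemma 2 and put

$$N=\lceil2/c\rceil,\qquad M=\lceil(6N^2+4)/c\rceil,\qquad m=3M.$$

Call two transversals *entwined* if there are indices $i_1<\dots<i_8$ such that taking the entries at these indices alternately from the two transversals, starting with either one, gives a $G$-tight sequence. This relation is symmetric, and every reversible transversal is entwined with itself.

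**Claim.** *Among any $N$ reversible transversals, some two are entwined.*

Number the transversals modulo $N$. For $k=1,\dots,M$, let $z_k$ be the entry in $F_{3k}$ of transversal number $k$. Put $Z=\{z_1,\dots,z_M\}$.

*Step 1: $G$ is strictly monotone on $Z$.* Let $k<l<l'$, and let $W$ be the transversal that supplies $z_k$. Since $W$ is $G$-tight,

$$G(z_k,z_l)\le G(w_{3k},w_{3l+1})<G(w_{3k},w_{3l+2})\le G(z_k,z_{l'}).$$

Using entries $3l-1$ and $3l-2$ of the transversal that supplies $z_{l'}$ gives $G(z_l,z_{l'})<G(z_k,z_{l'})$ in the same way.

*Step 2: $G$ is $2t$-tame on $Z$.* Suppose it has a free block of order $2t$. Scan $Z$ from the left until $t$ items of one side have appeared. This gives sets $B'<A'$ of size $t$, taken from opposite sides of the block.

Let $a\in A'$, $b\in B'$ and $x\in(A'\cup B')\setminus\{a,b\}$. If $x>a$ or $x<b$, Step 1 and the first two identities in (4) show that $(a,x,b)$ is not $D$-tight. If $b<x<a$, the same follows from the third identity and the freeness of the block for $G$. Thus $A',B'$ is a free block of order $t$ for $D$, a contradiction.

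*Step 3: alternation.* By Lemma 2, $Z$ contains a $G$-geodesic with at least $cM$ items. In a $G$-tight triple of distinct items, the two ends have the strictly largest distance. By Step 1, this geodesic is therefore monotone in the order, and we may take it to be increasing.

A step between two items supplied by the same transversal advances $k$ by at least $N$. There are at most $M/N\le cM/2$ such steps. This leaves at least $cM/2-1>3N^2$ other steps. Four of them go from one fixed transversal to another fixed transversal. Their eight endpoints are distinct and alternate between the two. This proves the claim.

Now choose a maximal family of pairwise non-entwined reversible transversals. It has fewer than $N$ members, and every reversible $W$ is entwined with some member $\Lambda=(\lambda_1,\dots,\lambda_m)$. Dropping the first or last of the eight entries gives indices $i_1<\dots<i_7$ for which

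$$(\lambda_{i_1},w_{i_2},\lambda_{i_3},w_{i_4},\lambda_{i_5},w_{i_6},\lambda_{i_7})$$

is $G$-tight. Colour $W$ by one such choice of $(\Lambda,i_1,\dots,i_7)$. In total we use at most $C_0=Nm^7+1$ colours.

If $W'$ has the same colour, we can delete $w_{i_2},w_{i_6}$ from this sequence and insert $w'_{i_2},w'_{i_6}$ in their places, preserving $G$-tightness. Hence $(w'_{i_6},w_{i_4},w'_{i_2})$ is $D$-tight. Insert it into the tight sequence $(w'_m,w'_{i_6},w'_{i_2},w'_1)$. It follows that $(w'_m,w_{i_4},w'_1)$ is tight. ∎

### A.3 Interleaving in Ordered Graphs

**Lemma 4.** *For all $R,Q$ there is $C_1$ with the following property. Let $A,B$ be linearly ordered sets of size at most $n$. Let $E\subseteq A\times B$ satisfy*

$$|E|\ge2n\,(16\lceil\log n\rceil)^{C_1}.$$

*Suppose that each frame $\mathbf F$ of length $R$ in $A$ has a labelling $\sigma_{\mathbf F}:B\to[Q]$, and each frame $\mathbf J$ of length $R$ in $B$ has a labelling $\tau_{\mathbf J}:A\to[Q]$. Then there are $x\in A$, $y\in B$, and such frames $\mathbf F,\mathbf J$ with transversals $(a_i),(b_i)$, such that for all $i\in[R]$,*

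$$(a_i,y)\in E,\qquad(x,b_i)\in E,\qquad\tau_{\mathbf J}(a_i)=\tau_{\mathbf J}(x),\qquad\sigma_{\mathbf F}(b_i)=\sigma_{\mathbf F}(y).$$

*Proof.* Put $\beta=\lceil\log n\rceil$, $C_1=4(2R^2+R\log Q)$ and $d=(16\beta)^{C_1}$. Repeatedly deleting vertices of degree less than $d$ removes fewer than $2nd$ edges. A nonempty subgraph of minimum degree at least $d$ remains. Let $(X,Y)$ be a uniformly random edge of this subgraph. All degrees below refer to it.

Encode each of $A$ and $B$ by strings in $\{0,1\}^\beta$, in lexicographic order. Let $F_u(x)$ be the set of elements of $A$ whose first difference from $x$ is at position $u$. For fixed $x$, these sets are disjoint intervals. Define $J_u(y)\subseteq B$ in the same way.

**Random frames.** For an edge $(x,y)$ of the subgraph, put

$$\iota_u(x,y)=-\log\mathbb P(X_u=x_u\mid X_{<u}=x_{<u},\,Y=y).$$

These weights are non-negative and sum to $\log\deg(y)\ge\log d$. If $\iota_u(x,y)>0$, then $F_u(x)$ is nonempty.

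Given $(X,Y)$, draw $S_1,\dots,S_R$ independently, each equal to $u$ with probability $\iota_u(X,Y)/\log\deg(Y)$. Draw $T_1,\dots,T_R$ in the same way with the two sides exchanged, conditionally independently of the $S_i$.

If the $S_i$ are distinct, the sets $F_{S_i}(X)$, once sorted, form a frame $\mathbf F$. If the $T_i$ are distinct, the sets $J_{T_i}(Y)$ likewise form a frame $\mathbf J$.

**The positions are usually distinct.** Given $(X_{<u},Y)$, at most one value of $X_u$ has probability below $1/(16\beta)$. A union bound shows that

$$\mathbb P\big(\max_u\iota_u(X,Y)>\log(16\beta)\big)\le1/16.$$

For an edge outside this event, any two of the $S_i$ coincide with probability at most $\log(16\beta)/\log d=1/C_1$. The $S_i$ therefore fail to be distinct with probability at most $1/16+R^2/C_1$.

**The labels can usually be preserved.** Let

$$\Theta=(T_1,\dots,T_R,\tau_{\mathbf J}(X)),$$

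with last coordinate $1$ if the $T_i$ are not distinct. Its entropy satisfies $H(\Theta)\le R\log\beta+\log Q$.

Call position $u$ *dead* if the conditional law of $X_u$ given the realized $(X_{<u},Y,\Theta)$ is a point mass. The mutual information $I(X_u;\Theta\mid X_{<u},Y)$ is the expected Kullback–Leibler divergence of this law from the law given only $(X_{<u},Y)$. The divergence is always non-negative, and it equals $\iota_u(X,Y)$ when $u$ is dead. By the chain rule,

$$\sum_u\mathbb E\big[\iota_u(X,Y)\,\mathbf 1\{u\text{ is dead}\}\big]\le I(X;\Theta\mid Y)\le H(\Theta).$$

Since $S_i$ and $\Theta$ are independent given $(X,Y)$,

$$\mathbb P(S_i\text{ is dead})\le\frac{H(\Theta)}{\log d}\le\frac{R+\log Q}{C_1}.$$

**Conclusion.** The probability that two $S_i$ coincide or some $S_i$ is dead is at most

$$\frac1{16}+\frac{2R^2+R\log Q}{C_1}=\frac5{16}.$$

The same bound holds for the $T_i$, where deadness is defined using $(S_1,\dots,S_R,\sigma_{\mathbf F}(Y))$. Fix an outcome of positive probability with no failure on either side, and let $x,y,\theta$ be the values of $X,Y,\Theta$.

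As $S_i$ is not dead, some $a_i\in F_{S_i}(x)$ satisfies $\mathbb P(X=a_i,Y=y,\Theta=\theta)>0$. In particular, $(a_i,y)\in E$. The frame $\mathbf J$ is determined by $y$ and $\theta$, so $\tau_{\mathbf J}(a_i)=\tau_{\mathbf J}(x)$. The $b_i$ are obtained symmetrically. Sorting both lists completes the proof. ∎

### A.4 Combining the Lemmas

*Proof of Theorem 1.* We first remove twins. If $a$ has a twin $p\ne b$, then $(p,a,p,b)$ pins $(a,b)$. If $b$ has a twin $q\ne a$, then $(a,q,b,q)$ pins $(a,b)$. So an unpinned pair that involves an item with a twin must be an entire twin class of size two. There are at most $n$ such ordered pairs. Delete all items that have a twin. The remaining unpinned pairs stay unpinned.

A random bipartition shows that the remaining items can be split into $V_1,V_2$ with at least a quarter of the unpinned pairs in $V_1\times V_2$. By Lemma 2, each part splits into $O_t(\log n)$ geodesics. Fix two of them, $A\subseteq V_1$ and $B\subseteq V_2$, and let $E$ be the set of unpinned pairs in $A\times B$. It suffices to prove

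$$|E|<2n(16\lceil\log n\rceil)^{C_1}\tag{5}$$

for a constant $C_1$ that depends only on $t$.

Take $m,C_0$ from Lemma 3, and fix its colouring for every frame of length $m$ in $A$ or $B$. Take $R=R(t,m)$ from Lemma 1.

For a frame $\mathbf F$ of length $R$ in $A$ and an item $b\in B$, let $\sigma_{\mathbf F}(b)$ be the set of pairs $(I,\gamma)$ such that

- $I\subseteq[R]$ has size $m$, and
- the frame $(F_i)_{i\in I}$ has a transversal $W$ of colour $\gamma$ with $(w_k,b)\in E$ for all $k$.

Define $\tau_{\mathbf J}(a)$ symmetrically. These labels take at most $Q=2^{C_0\binom Rm}$ values. Let $C_1$ be the constant of Lemma 4 for $R,Q$.

Suppose (5) fails. Lemma 4 gives $x,y,\mathbf F,\mathbf J,(a_i),(b_i)$. Apply Lemma 1 to the two transversals. There are two cases.

**C1:** An $m$-term subsequence $W'$ of $(a_i)$, read in one of its two directions and followed by some $b_j$, is tight. Let $p,q$ be the first and last items of $W'$ in that direction.

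All entries of $W'$ are joined to $y$ in $E$. So its index set and colour belong to $\sigma_{\mathbf F}(y)=\sigma_{\mathbf F}(b_j)$. The same subframe therefore has a transversal $W$ of the same colour whose entries are all joined to $b_j$.

By Lemma 3, $(p,w_k,q)$ is tight for some $1<k<m$. Since $(p,q,b_j)$ is tight, so is $(p,w_k,q,b_j)$. The items $p,w_k,q$ lie in different sets of the frame, and $b_j\notin A$. Thus $(w_k,b_j)\in E$ is pinned, a contradiction.

**C2:** Some $a_j$, followed by an $m$-term subsequence $W'$ of $(b_i)$ read from $p$ to $q$, is tight.

All entries of $W'$ are joined to $x$. From $\tau_{\mathbf J}(x)=\tau_{\mathbf J}(a_j)$ we obtain a transversal $W$ of the same subframe and colour whose entries are all joined to $a_j$. By Lemma 3, $(a_j,p,w_k,q)$ is tight for some $1<k<m$. This pins $(a_j,w_k)\in E$, again a contradiction.

Hence (5) holds. Summing over the $O_t(\log^2n)$ pairs of geodesics proves the theorem. ∎

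## Appendix B. Proof of Theorem 2

The bounds remain valid and only tighten. At termination all gaps are at most $\epsilon$, so $U$ is a correct output. Each query at least halves the gap of its pair, and every tolerance is at least $\epsilon/n^2$. This gives the bound on queries per pair.

Fix positions $b<a$ and an orientation $(i,j)$ of $\{a,b\}$. Let $\ell=\lfloor\log b\rfloor$ and

$$X=\{1,\dots,2^\ell-1\}\cup\{a,b\}.$$

Suppose $(i,j)$ is pinned in $X$. Each of the four other distances in (1) or (2) joins an item numbered below $2^\ell$ to $a$ or $b$. These pairs have already been processed, so their gaps are at most $\epsilon_{\ell-1}$. The triangle inequality for $U$ and inequality (3) give

$$U(i,j)\le D^*(i,j)+2\epsilon_{\ell-1},\qquad L(i,j)\ge D^*(i,j)-2\epsilon_{\ell-1}.$$

The gap is at most $4\epsilon_{\ell-1}=\epsilon_\ell$, so $(i,j)$ is not probed.

Conditional on the set of items occupying the positions in $X$, the pair $(i,j)$ is uniform among its ordered pairs of distinct items. Its probability of being probed is therefore at most

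$$\frac{\rho(D^*)\,|X|}{|X|(|X|-1)}=\frac{\rho(D^*)}{2^\ell}.$$

At most $2n\cdot2^\ell$ ordered pairs have a given value of $\ell$, and $\ell$ takes at most $\log(2n)$ values. Summing proves the theorem. ∎

## Appendix C. Proof of Theorem 3

**Stage 1.** The concatenations are chains, because any two items that are newly placed in order are joined through the pivot by a path of length at most $2\eta$.

Suppose $s>0$ pivots have $|X^-|>\frac78|X|$. The relation "$x\to p$ but not $p\to x$" is asymmetric. Hence one of these pivots has at most $(s-1)/2$ of the others in its set $X^-$. For that pivot, $|X^-|\le|X|-(s+1)/2$, which gives $s<|X|/4$. The same holds for $X^+$. Each trial therefore succeeds with probability at least $1/2$.

Passing to $X^\pm$ shrinks the set by a factor of at least $8/7$. Passing to $X^\parallel$ lowers the $\eta$-width, since every item there is at distance more than $\eta$ from the pivot in both directions. The recursion thus has depth $O(\omega+\log n)$. Calls at the same depth have disjoint item sets, so the expected number of queries is $O(n(\omega+\log n))$.

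For nonempty $X$, the number $\kappa(X)$ of chains satisfies

$$\kappa(X)=\max\{1,\kappa(X^-),\kappa(X^+)\}+\kappa(X^\parallel).$$

We claim that $\kappa(X)\le(h+1)^{\omega-1}$ if $|X|<(8/7)^h$ for an integer $h\ge0$ and $X$ has $\eta$-width at most $\omega$. For $h=0$ the set is empty. For $\omega=1$ every $X^\parallel$ is empty, so there is at most one chain. Otherwise, induction gives

$$\kappa(X)\le h^{\omega-1}+(h+1)^{\omega-2}\le(h+1)^{\omega-1}.$$

Stage 1 therefore returns $O_\omega((\log n)^{\omega-1})$ chains.

**Stage 2.** Fix a chain and an item $b$, and put $f(i)=D^*(x_i,b)$. The triangle inequality gives

$$f(i)\le f(j)+2\eta\qquad\text{for }i\le j.\tag{6}$$

If an interval $[i,j]$ is not split and $i<l<j$, then

$$g(i)-3\eta\le f(l)\le g(j)+2\eta.$$

These bounds differ by at most $9\eta=\epsilon$. Thus all estimates lie between $D^*$ and $D^*+\epsilon$. Capping at $r$ and taking the shortest-path closure preserve this, because $D^*$ is a hemimetric bounded by $r$.

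Let $[i_1,j_1],\dots,[i_s,j_s]$ be the intervals split at one depth, listed from left to right. Across each of them, $f$ increases by more than $3\eta$. Between consecutive ones, it decreases by at most $2\eta$, by (6). Hence

$$r\ge f(j_s)-f(i_1)>s\eta.$$

So $O((r/\eta)\log n)$ indices are measured, each with $O(\log(r/\eta))$ queries. Multiplying by the number of chains and the $n$ choices of $b$ proves the theorem. ∎

## Appendix D. Proofs of Theorems 4 and 5

**Lemma 5.** *Suppose that each of $s$ entries of $D^*$ can be changed, on its own, by more than $2\epsilon$ so that the result is a hemimetric with values in $[0,r]$. Then every learner probes at least $(1-2\delta)s$ pairs of $D^*$ in expectation.*

*Proof.* Fix one such entry. Run the learner with the same random bits on $D^*$ and on the changed matrix. If the entry is not probed on $D^*$, both runs have the same output, and at least one of them is wrong. This has probability at most $2\delta$. Sum over the $s$ entries. ∎

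*Proof of Theorem 4.* Every restriction of a $t$-tame hemimetric is $t$-tame. Theorem 1 therefore bounds $\rho(D^*)$ by a polylogarithm of $n$, and Theorem 2 gives (a).

For (b), take a sufficiently large free block of some $D\in\mathcal H$, and order each of its sides. By the bipartite and ordinary Ramsey theorems, it contains a free block $A,B$ of order $n$ with two properties:

- The entries in $A\times B$ are either all below $r$ or all equal to $r$.
- Within each of $A$ and $B$, whether $D(u,v)=r$ for distinct $u,v$ depends only on whether $u$ precedes $v$.

Restrict $D$ to $A\cup B$. If the entries in $A\times B$ are below $r$, freeness allows any one of them to be increased slightly.

Suppose instead that they all equal $r$. Freeness implies that distinct items within $A$, or within $B$, are at positive distance. An entry $D(a,b)=r$ can be decreased slightly unless some third item $x$ satisfies

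$$\big[D(x,a)=0\text{ and }D(x,b)=r\big]\quad\text{or}\quad\big[D(b,x)=0\text{ and }D(a,x)=r\big].\tag{7}$$

Indeed, these are the only ways for this entry to occur on the larger side of a nontrivial tight triangle inequality.

**C1:** One side, say $A$, contains a pair at distance $r$. Then at least $\binom n2\ge\lfloor n^2/4\rfloor$ entries within $A$ equal $r$. In the restriction to $A$, condition (7) cannot occur, so each of them can be decreased. Take this restriction as $D^*$.

**C2:** Neither side contains a pair at distance $r$. Let $a\in A$ and $b\in B$. For a third item $x\in A$, we have $D(x,a)>0$ and $D(a,x)<r$. For a third item $x\in B$, we have $D(x,b)<r$ and $D(b,x)>0$. So (7) fails, and every entry in $A\times B$ can be decreased.

Except in case C1, let $D^*$ be the restriction to $\lfloor n/2\rfloor$ items of $A$ and $\lceil n/2\rceil$ items of $B$. In all cases $D^*\in\mathcal H$ has at least $\lfloor n^2/4\rfloor$ individually changeable entries. Lemma 5 applies for all sufficiently small $\epsilon$. ∎

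*Proof of Theorem 5.* If $\epsilon/9>\eta^*(\mathcal H)$, the $(\epsilon/9)$-width is bounded on $\mathcal H$. Theorem 3 gives (a).

For (b), choose $\eta<\eta^*(\mathcal H)$ and $\gamma>0$ with $\eta-\gamma>2\epsilon$. The $\eta$-width is unbounded on $\mathcal H$. Divide $[0,r]$ into finitely many intervals of length at most $\gamma$. Ramsey's theorem gives $D^*\in\mathcal H$ on $n$ ordered items with two properties: all off-diagonal entries exceed $\eta$, and any two entries with the same direction in the order differ by at most $\gamma$.

Fix $a\ne b$ and lower $D^*(a,b)$ to

$$z=D^*(a,b)-\eta+\gamma>\gamma.$$

For a third item $x$, at least one of $(x,a)$ and $(a,b)$ has the same direction as $(x,b)$. In the first case,

$$D^*(x,b)\le D^*(x,a)+\gamma\le D^*(x,a)+z.$$

In the second case,

$$D^*(x,b)\le D^*(a,b)+\gamma=z+\eta\le z+D^*(x,a).$$

The inequality $D^*(a,x)\le z+D^*(b,x)$ follows symmetrically. No other triangle inequality can be violated by lowering this entry. Hence each of the $n(n-1)$ off-diagonal entries can be changed by $\eta-\gamma>2\epsilon$, and Lemma 5 completes the proof. ∎
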